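\documentclass{llncs}
\usepackage{amsmath,amssymb,proof,stmaryrd}
\newcommand{\interp}[1]{\llbracket #1 \rrbracket}
\newcommand{\goal}[1]{\langle #1 \rangle}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}
\title{A Short Proof of Soundness and Completeness for Type-theoretic Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fu and Komendantskaya that
SLD-resolution for Horn-clause programs is sound and complete for their
Horn-formulas-as-types system. Completeness comes from one observation:
the atoms that resolution can remove from the front of a goal, up to
instantiation, form a model of the program. The proof needs no
normalization, inversion, program transformation or proof trees. It also
shows that leftmost selection with most general unifiers suffices, and
that every provable instance of a query is an instance of a computed
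answer.
\end{abstract}

\section{Introduction}

In Logic Programming (LP), a query can be established from a program
either by deriving it with inference rules or by reducing it to the empty
goal with SLD-resolution. Fu and Komendantskaya~\cite{FK15} formulate the
first method as a type system whose types are Horn formulas, and the
second as a reduction system called \emph{LP-Unif}. Their central result
is that the two agree: LP-Unif is sound and complete for the type system
\cite[Theorems 1 and 7]{FK15}. Completeness is the harder half, because a
typing derivation need not look like a reduction.

\begin{example}\label{ex:path}
The following program $\Phi$ describes paths of length two in a graph:
\begin{center}
$\kappa_1 : \forall x.\forall y.\forall z.\,
  \mathrm{Edge}(x,y),\mathrm{Edge}(y,z)\Rightarrow\mathrm{Path}(x,z)$

$\kappa_2 :\ \Rightarrow\mathrm{Edge}(1,2)$ \qquad
$\kappa_3 :\ \Rightarrow\mathrm{Edge}(2,3)$
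\end{center}
To derive $\Rightarrow\mathrm{Path}(1,3)$, we instantiate $x,y,z$ to
$1,2,3$ and cut away the second premise of $\kappa_1$, then the first.
Resolution with most general unifiers learns the value of $y$ only at its
second step:
\[
\goal{\mathrm{Path}(1,3)}\leadsto
\goal{\mathrm{Edge}(1,y),\mathrm{Edge}(y,3)}\leadsto
\goal{\mathrm{Edge}(2,3)}\leadsto\emptyset .
\]
\end{example}

The completeness proof in \cite{FK15} starts from a proof term in normal
form. It shows that this term is first order, stores it in the query by a
\emph{realizability transformation} of the program, builds a reduction by
induction on the term, and erases the stored term by another induction.
The journal version \cite[Section 2.1]{FK17} does without the
transformation. It obtains a normal first order term from strong
normalization and type preservation in a larger type system, and then
argues by induction on that term, using inversion. Both proofs resolve
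with a substitution read off the typing derivation, such as
$[1/x,2/y,3/z]$ above, which need not be a most general unifier.

With most general unifiers, completeness of SLD-resolution for logical
consequence is classical~\cite{Clark}. The textbook proof~\cite{Lloyd}
builds ground refutations from a least fixed point and then lifts them.
Halln\"as and Schroeder-Heister~\cite{HS} give a purely proof-theoretic
treatment. The shortest proof we know, and the closest to ours, is
St\"ark's~\cite{Stark}. He shows that the atoms possessing an implication
tree form a term model, and then turns a list of trees into a refutation
by induction on their total size.

We define a term model directly from the reductions of the query. Its
members, the \emph{removable} atoms, are chosen so that membership of the
query itself already gives a successful reduction. There is then no tree
or proof term to convert, and the induction that performs the conversion
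disappears. We only have to check that the typing rules hold in models,
which takes a line per rule, and that the removable atoms form a model,
which takes one resolution step.

The ingredients have earlier sources. That one step is the usual lifting
argument, due to Robinson~\cite{Robinson} and also used in~\cite{Stark}.
For propositional clauses, building a model from goal-directed
derivations goes back to Gentzen's first paper (see~\cite{SH}). Defining
the meaning of a formula by its behaviour in all contexts is familiar
from phase-semantic proofs of cut elimination~\cite{Okada}. Our
contribution is the choice of model and the short proof it gives.

In Section~\ref{sec:types} we recall the two systems and prove soundness
by the usual induction. In Section~\ref{sec:removable} we prove
completeness. The only outside result we use is the existence of most
general unifiers. In Section~\ref{sec:real}, which the main proof does
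not need, we deduce that the realizability transformation records proofs
and preserves success. Section~\ref{sec:concl} concludes.

\section{A Type System for LP: Models and Soundness}\label{sec:types}

We begin with the syntax and typing rules of \cite{FK15}.

\begin{definition}[Syntax]
\[
\begin{array}{l@{\quad}rcl}
\text{Term} & t & ::= & x \mid f(t_1,\dots,t_n)\\
\text{Atom} & A,B,C,D,Q & ::= & P(t_1,\dots,t_n)\\
\text{Horn formula} & F & ::= &
   [\forall\ul{x}].\,A_1,\dots,A_m\Rightarrow B \quad (m\geq 0)\\
\text{Proof term} & e & ::= & \kappa \mid a \mid \lambda a.e \mid e\ e'\\
\text{Program} & \Phi & ::= &
   \cdot \mid (\kappa:\forall\ul{x}.\,\ul{A}\Rightarrow B),\Phi
\end{array}
\]
\end{definition}

Underlined letters stand for lists. The prefix $\forall\ul{x}$ binds all
variables of the formula, and square brackets make it optional. There are
infinitely many variables, and a substitution changes finitely many of
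them. The composite $\delta\gamma$ applies $\gamma$ first, and $\equiv$
is syntactic identity.

\begin{definition}[Horn Formulas as Types]\label{def:types}
For a program $\Phi$, judgements $e:F$ are generated by four rules:
\[
\infer[axiom]{\kappa:\forall\ul{x}.F}{(\kappa:\forall\ul{x}.F)\in\Phi}
\qquad
\infer[gen]{e:\forall\ul{x}.F}{e:F}
\qquad
\infer[inst]{e:[\ul{t}/\ul{x}]F}{e:\forall\ul{x}.F}
\]
\[
\infer[cut]
 {\lambda\ul{a}.\lambda\ul{b}.(e_2\ \ul{b})\ (e_1\ \ul{a})
   :\ul{A},\ul{B}\Rightarrow C}
 {e_1:\ul{A}\Rightarrow D & e_2:\ul{B},D\Rightarrow C}
\]
Here $\ul{a}$ and $\ul{b}$ are fresh proof variables, one for each atom
of $\ul{A}$ and $\ul{B}$. An atom $A$ is \emph{provable} if
$e:\ \Rightarrow A$ for some $e$.
\end{definition}

A \emph{goal} is a finite list of atoms. We write $G,H$ for goals,
$\goal{G,H}$ for concatenation and $\emptyset$ for the empty goal.

\begin{definition}[LP-Unif]\label{def:unif}
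Let $\kappa:\forall\ul{x}.\,\ul{A}\Rightarrow B$ be an axiom of $\Phi$,
renamed so that its variables occur nowhere in the reduction so far. If
$\mu B\equiv\mu D$, there is a step
\[
\Phi\vdash\goal{G,D,H}\leadsto_{\mu}\mu\goal{G,\ul{A},H}.
\]
We write $\Phi\vdash G\leadsto^*_\gamma H$ for a reduction of $k\geq0$
steps with unifiers $\mu_1,\dots,\mu_k$, where $\gamma=\mu_k\cdots\mu_1$.
\end{definition}

By the unification theorem~\cite{Robinson}, two unifiable atoms have a
\emph{most general unifier} $\mu$: a unifier such that each of their
unifiers equals $\delta'\mu$ for some $\delta'$. Fix any way of choosing
one. A reduction is \emph{standard} if every step selects the leftmost
atom and uses the chosen most general unifier.

Forgetting the order of the atoms in Definition~\ref{def:unif} gives the
multiset reductions of \cite{FK15}. We prove soundness for all reductions
and completeness for standard ones. Both results therefore hold whether
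or not LP-Unif is required to use most general unifiers.

\begin{definition}[Model]
Let $M$ be a set of atoms, which may contain variables. We write
$G\subseteq M$ if all atoms of $G$ lie in $M$. The set $M$
\emph{satisfies} $[\forall\ul{x}].\,\ul{A}\Rightarrow B$ if, for every
substitution $\sigma$,
\[
\sigma\ul{A}\subseteq M \quad\text{implies}\quad \sigma B\in M .
\]
It is a \emph{model} of $\Phi$ if it satisfies every axiom of $\Phi$.
\end{definition}

\begin{lemma}\label{lm:reduction}
If $M$ is a model of $\Phi$ and $\Phi\vdash G\leadsto^*_\gamma\emptyset$,
then $\gamma G\subseteq M$.
\end{lemma}
\begin{proof}
We use induction on the number of steps.

\noindent\textit{Base Case.} With no steps, $G$ is empty.

\noindent\textit{Step Case.} Let the reduction be
$\goal{G_1,D,G_2}\leadsto_\mu\mu\goal{G_1,\ul{A},G_2}
\leadsto^*_{\gamma'}\emptyset$, where the first step uses the axiom
$\ul{A}\Rightarrow B$ and $\gamma=\gamma'\mu$. The induction hypothesis
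gives $\gamma\goal{G_1,\ul{A},G_2}\subseteq M$. As $M$ is a model, also
$\gamma D\equiv\gamma B\in M$. \qed
\end{proof}

\begin{lemma}\label{lm:provable}
The provable atoms form a model of $\Phi$.
\end{lemma}
\begin{proof}
Let $\kappa:\forall\ul{x}.\,A_1,\dots,A_m\Rightarrow B$ be an axiom, and
let $e_i:\ \Rightarrow\sigma A_i$ for each $i$. The rules \textit{axiom}
and \textit{inst} give
$\kappa:\sigma A_1,\dots,\sigma A_m\Rightarrow\sigma B$. Cutting with
$e_m,\dots,e_1$, in that order, proves $\sigma B$. \qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Phi\vdash\goal{Q}\leadsto^*_\gamma\emptyset$, then
$e:\forall\ul{x}.\Rightarrow\gamma Q$ for some $e$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lm:reduction} and \ref{lm:provable}, $\gamma Q$ is
provable. Apply \textit{gen}. \qed
\end{proof}

\section{Removable Atoms and Completeness}\label{sec:removable}

For completeness we need just one property of the type system.

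\begin{lemma}\label{lm:rules}
If $e:F$, then every model $M$ of $\Phi$ satisfies $F$.
\end{lemma}
\begin{proof}
We use induction on the derivation.
\begin{itemize}
\item \textit{axiom}: $M$ is a model.
\item \textit{gen}: satisfaction does not depend on the quantifier.
\item \textit{inst}: an instance of $[\ul{t}/\ul{x}]F$ is an instance
  of $F$.
\item \textit{cut}: if $\sigma\goal{\ul{A},\ul{B}}\subseteq M$, the first
  premise gives $\sigma D\in M$, and then the second gives
  $\sigma C\in M$. \qed
\end{itemize}
\end{proof}

Now fix a program $\Phi$, a query $Q$ and a substitution $\theta$.

\begin{definition}[Covered Goals and Removable Atoms]
A goal $G$ is \emph{covered} if there are a standard reduction
$\Phi\vdash\goal{Q}\leadsto^*_\gamma H$ and a substitution $\delta$ with
\[
\delta H\equiv G \qquad\text{and}\qquad \delta\gamma Q\equiv\theta Q .
\]
An atom $B$ is \emph{removable} if, for every goal $G$,
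\[
\goal{B,G}\text{ is covered}\quad\text{implies}\quad G\text{ is covered}.
\]
\end{definition}

In Example~\ref{ex:path}, with $Q\equiv\mathrm{Path}(1,3)$, the goal
$\goal{\mathrm{Edge}(1,2),\mathrm{Edge}(2,3)}$ is covered: take one step
and let $\delta=[2/y]$. The condition $\delta\gamma Q\equiv\theta Q$
serves only to keep track of the answer.

\begin{lemma}\label{lm:removable}
The removable atoms form a model of $\Phi$.
\end{lemma}
\begin{proof}
Let $\kappa:\forall\ul{x}.\,\ul{A}\Rightarrow B$ be an axiom, and let the
atoms of $\sigma\ul{A}$ be removable. Suppose $\goal{\sigma B,G}$ is
covered. Then there are a standard reduction
$\goal{Q}\leadsto^*_\gamma\goal{D,H}$ and a substitution $\delta$ with
\[
\delta D\equiv\sigma B,\qquad \delta H\equiv G,\qquad
\delta\gamma Q\equiv\theta Q .
\]
Renaming the axiom and adjusting $\sigma$, we may take $\ul{x}$ to be
fresh for this reduction. These variables do not occur in $D$, $H$ or
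$\gamma Q$, so we may also take $\delta$ to agree with $\sigma$ on
$\ul{x}$.

Now $\delta B\equiv\sigma B\equiv\delta D$. Hence $B$ and $D$ have a most
general unifier $\mu$, and $\delta=\delta'\mu$ for some $\delta'$. One
more standard step gives
$\goal{Q}\leadsto^*_{\mu\gamma}\mu\goal{\ul{A},H}$, where
\[
\delta'\mu\goal{\ul{A},H}\equiv\goal{\sigma\ul{A},G}
\qquad\text{and}\qquad
\delta'\mu\gamma Q\equiv\theta Q .
\]
So $\goal{\sigma\ul{A},G}$ is covered. Removing the atoms of
$\sigma\ul{A}$ from left to right shows that $G$ is covered. Thus
$\sigma B$ is removable. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $e:[\forall\ul{x}].\Rightarrow\theta Q$, then there is a standard
reduction $\Phi\vdash\goal{Q}\leadsto^*_\gamma\emptyset$ such that
$\theta Q$ is an instance of $\gamma Q$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lm:rules} and \ref{lm:removable}, $\theta Q$ is removable.
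The goal $\goal{\theta Q}$ is covered, by the reduction with no steps and
$\delta=\theta$. Hence $\emptyset$ is covered, which is the
assertion. \qed
\end{proof}

Taking $\theta$ to be the identity gives Theorem~7 of \cite{FK15},
without its assumption that the proof term is normal. The argument never
inspects $e$, so it is unchanged if proof terms are identified up to
beta-conversion.

\begin{remark}
A set of atoms is a first order structure whose domain is the set of all
terms, and satisfaction as defined above is truth of the universal
closure in that structure. So Lemma~\ref{lm:removable} gives the
conclusion of Theorem~\ref{thm:complete} whenever the universal closure
of $\theta Q$ is a logical consequence of $\Phi$. This is the classical
completeness theorem~\cite{Clark,Lloyd} for atomic queries and leftmost
selection. It covers atoms derived from a Horn program in any calculus
that is sound for first order logic, such as System~\textbf{H} of
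\cite{FK17} with the usual eigenvariable condition.
\end{remark}

\section{Realizability Transformation}\label{sec:real}

In \cite{FK15}, completeness is deduced from properties of the
realizability transformation. Here we go the other way, and obtain
Theorems 5 and 6 of that paper by choosing two more models. A related
comparison of the Herbrand models of a program and its transform appears
in~\cite{FAK}.

For $A\equiv P(t_1,\dots,t_k)$, let $A[t]$ be $P(t_1,\dots,t_k,t)$. We
work in a signature that contains a function symbol $f_\kappa$ for each
axiom $\kappa$.

\begin{definition}[Realizability Transformation \cite{FK15}]
The program $F(\Phi)$ replaces each axiom
$\kappa:\forall\ul{x}.\,A_1,\dots,A_m\Rightarrow B$ of $\Phi$ by
\[
\kappa:\forall\ul{x}.\forall\ul{y}.\,A_1[y_1],\dots,A_m[y_m]\Rightarrow
B[f_\kappa(y_1,\dots,y_m)],
\]
with distinct new variables $y_i$. A closed \emph{first order} proof term
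$n::=\kappa\ n_1\dots n_m$ is represented by the term
$\interp{n}=f_\kappa(\interp{n_1},\dots,\interp{n_m})$.
\end{definition}

The rules of Definition~\ref{def:types} do not preserve types under
beta-reduction \cite[Section 2]{FK17}, so the next statement
distinguishes a typed term from its normal form.

\begin{theorem}[Recording of Proofs]\label{thm:record}
If $F(\Phi)\vdash\goal{Q[y]}\leadsto^*_\gamma\emptyset$, then there is a
proof term $e$ with $e:\forall\ul{x}.\Rightarrow\gamma Q$ for $\Phi$ and
$e:\forall\ul{x}.\Rightarrow(\gamma Q)[\gamma y]$ for $F(\Phi)$. It
beta-reduces to a first order term $n$ with $\interp{n}\equiv\gamma y$.
\end{theorem}
\begin{proof}
Let $M$ consist of the atoms $A[\interp{n}]$ for which some
$e\to_\beta^* n$ proves both $A$ from $\Phi$ and $A[\interp{n}]$ from
$F(\Phi)$. Take a transformed axiom $\kappa$, and suppose that each
$\sigma(A_i[y_i])$ is in $M$, with witnesses $e_i$ and $n_i$. In both
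programs, the cuts of Lemma~\ref{lm:provable} build the same terms
\[
k_m=\kappa,\qquad
k_{i-1}=\lambda b_1\dots\lambda b_{i-1}.(k_i\ b_1\dots b_{i-1})\ e_i
\quad(i=m,\dots,1),
\]
and $k_0$ proves the instantiated head. Since
$k_{i-1}\,e_1\dots e_{i-1}\to_\beta^* k_i\,e_1\dots e_i$, we have
$k_0\to_\beta^*\kappa\ n_1\dots n_m$. This term is represented by
$\sigma f_\kappa(y_1,\dots,y_m)$. So $M$ is a model of $F(\Phi)$, and
Lemma~\ref{lm:reduction} gives $(\gamma Q)[\gamma y]\in M$. Apply
\textit{gen}. \qed
\end{proof}

\begin{theorem}[Preservation of Success]
Let $y$ not occur in $Q$. Then $\Phi\vdash\goal{Q}\leadsto^*\emptyset$
iff $F(\Phi)\vdash\goal{Q[y]}\leadsto^*\emptyset$.
\end{theorem}
\begin{proof}
From right to left, combine Theorems \ref{thm:record} and
\ref{thm:complete}.

Conversely, let $M$ consist of the atoms $A$ such that $A[t]$ is provable
from $F(\Phi)$ for some $t$. Take an axiom
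$\kappa:\forall\ul{x}.\,A_1,\dots,A_m\Rightarrow B$ of $\Phi$. If each
$(\sigma A_i)[t_i]$ is provable from $F(\Phi)$, then so is
$(\sigma B)[f_\kappa(t_1,\dots,t_m)]$, by Lemma~\ref{lm:provable} with
$\sigma$ modified to send $y_i$ to $t_i$. Thus $M$ is a model of $\Phi$.
If $\Phi\vdash\goal{Q}\leadsto^*_\gamma\emptyset$, then by
Lemma~\ref{lm:reduction} some $(\gamma Q)[t]$ is provable from $F(\Phi)$.
This atom is an instance of $Q[y]$, because $y$ does not occur in $Q$.
Apply Theorem~\ref{thm:complete} to $F(\Phi)$. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Each half of the correspondence between LP-Unif and the
Horn-formulas-as-types system comes from one model. The provable atoms
give soundness, and the removable atoms give completeness. Neither half
depends on the shape of proof terms, and most general unifiers cost a
single application of the unification theorem.

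Our completeness proof uses leftmost selection, which is enough for
LP-Unif. St\"ark's proof~\cite{Stark} also covers every other selection
rule, and we have not shown this. Nor have we treated the results of
\cite{FK15} on structural resolution. It would be interesting to know
whether a variant of covered goals shortens those arguments too.

\end{document}
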